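# Generated Intermediate Domains: A Converse to Brenier's Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** When real intermediate domains are scarce, the GOAT algorithm of He, Wang, Li and Zhao (2024) manufactures them along the Wasserstein geodesic and self-trains through them. We determine for which shifts this recovers the target labels, and whether another algorithm could recover more. Call a learner equivariant if it has no preferred axes or origin. For locally bi-Lipschitz shifts in dimension $d\ge3$, we prove that some equivariant learner undoes a shift on all sources if and only if the shift is, up to sign, the gradient of a convex function. GOAT undoes every such gradient, and on every other shift every equivariant learner errs with probability at least $1/3$ on some source. We also prove a converse that assumes no regularity of maps: up to sign, quadratic optimal transport is the only rule for coupling densities that is equivariant, stable, decisive and consistent on subpopulations. Finally, we count the real domains needed along a smooth flow at margin $\gamma$. If the flow has curl, $\Theta(1/\gamma)$ are needed, whatever is generated between them. If it has none, $O(\gamma^{-2/5})$ suffice.

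## 1 Introduction

Unsupervised domain adaptation asks for a classifier on an unlabeled target distribution, given labels from a different source distribution. Without assumptions this is impossible (Ben-David et al., 2010). Gradual domain adaptation assumes that unlabeled intermediate domains connect the two, so that labels can be passed along by self-training (Kumar et al., 2020).

Wang et al. (2022) and He et al. (2024) state an error bound for this procedure whose leading term is the Wasserstein length of the path. Since geodesics minimize length, He et al. propose GOAT, which generates missing domains along a geodesic. Two facts show that the case for this choice is incomplete.

**Observation 1.** A bound of the form "source error plus path length" also holds for the unadapted source classifier, by Lemma 1 of He et al. and the triangle inequality. It cannot tell us when generation helps.

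**Observation 2.** With no real intermediate domain, generation raises accuracy in their Color-Shift MNIST experiment from 40.5% to 79.1%. On Rotated MNIST it lowers accuracy from 50.3% to at most 48.5%.

This leaves the following questions.

> *Which shifts can be crossed without real intermediate data? Could another path, or an entirely different algorithm, cross more than the geodesic does? When generation is not enough, how many real domains are needed?*

Gradients of convex functions can be recovered from unpaired distributions (Brenier, 1991; McCann, 1995). Work on transport-based adaptation therefore assumes that the shift has this form (Courty et al., 2017; Flamary et al., 2019). We show that, for methods with no preferred coordinates, this assumption is necessary.

1. **Shifts (Theorem 1).** Up to sign, the gradients of convex functions are exactly the shifts that an equivariant learner can undo. GOAT undoes all of them. The impossibility holds even for a learner designed for one particular shift.
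2. **Plans (Theorem 2).** Four axioms, none of which mentions a cost or a minimization, force a coupling rule to be quadratic optimal transport, up to sign.
3. **Paths (Theorem 4).** Generation reduces the order of the number of real domains needed along a flow if and only if the flow is curl-free.

**Table 1.** Comparison with He et al. (2024).

| | He et al. (2024) | This paper |
|---|---|---|
| Reason for the geodesic | Minimizes an upper bound | Its plan is forced by axioms |
| Competitors | Other paths for self-training | All equivariant learners |
| Shifts that GOAT undoes | Studied empirically | Exactly the convex gradients |
| Number of real domains | No lower bound | $\Theta(1/\gamma)$ with curl, $O(\gamma^{-2/5})$ without |

## 2 Preliminaries

**Notation.** We write $|\cdot|$ for the Euclidean norm, $O(d)$ for the orthogonal group and $\sharp$ for push-forward. The symmetric and skew parts of a matrix $A$ are $A_+$ and $A_-$. For a unit vector $u$ and $a\in\mathbb R$, the map $\sigma_{u,a}(x)=x-2(\langle u,x\rangle-a)u$ is the reflection in the mirror $\{\langle u,x\rangle=a\}$.

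### 2.1 Problem Setup

**Domains and shifts.** A *domain* is a compactly supported distribution on $\mathbb R^d\times\{\pm1\}$ whose two classes have disjoint supports. Its *margin* is the distance between these supports.

A *shift* is a bijection $F$ of $\mathbb R^d$ such that $F$ and $F^{-1}$ are locally Lipschitz. This includes every $C^1$ diffeomorphism. A shift acts on a domain by moving the inputs and keeping the labels. A *Brenier shift* is a shift $\nabla\varphi$ with $\varphi$ convex.

**Learners.** An instance consists of a source $\mu_0$ and shifts $F_1,\dots,F_T$, with $\mu_t=(F_t)_\sharp\mu_{t-1}$. A learner receives $n$ labeled draws from $\mu_0$ and $n$ unlabeled draws from each other $\mu_t$, all independent. It labels the draws from $\mu_T$. Its risk $\varepsilon_n(\mu_0;F_1,\dots,F_T)$ is the expected fraction of wrong labels. Learners may be randomized and computationally unbounded, and may generate any data they like.

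**Definition 1.** A learner *undoes* $F$ if $\varepsilon_n(\mu;F)\to0$ for every source $\mu$. Here $T=1$, so no real intermediate domain is given.

**Definition 2.** A learner is *equivariant* if the law of its output is unchanged when one $Q\in O(d)$ is applied to all inputs, and when the inputs of any one domain are translated.

Any orthogonally invariant procedure becomes equivariant once each sample is centered. Examples are distance-based methods, radial kernel methods, and networks with a fully connected, Gaussian-initialized first layer trained by gradient descent (Ng, 2004; Li et al., 2021). Such networks may learn an encoder or a generator.

**Definition 3.** A *copy* of $F$ is a shift $G(x)=QF(Q^\top x+a)+b$, with $Q\in O(d)$ and $a,b\in\mathbb R^d$.

A copy is the same shift in other coordinates. If $\mu'$ is the image of $\mu$ under $x\mapsto Q^\top x+a$, then every equivariant learner satisfies
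$$\varepsilon_n(\mu;G)=\varepsilon_n(\mu';F).\tag{1}$$

### 2.2 Generation and Self-Training

We study GOAT with the identity encoder and quadratic cost. With a fixed encoder, our statements apply to the shift in feature space.

Center each sample. Match consecutive samples by permutations that minimize the total squared distance. Between matched points $x_i,x_i'$, generate
$$z_i^k=(1-k/M)\,x_i+(k/M)\,x_i',\qquad k=0,\dots,M.$$
Let $\mathcal H$ be the class of $R$-Lipschitz functions into $[-1,1]$. Fit the source labels in $\mathcal H$ with the absolute loss. Then pass through all the generated domains in order, using
$$h_{k+1}\in\arg\min_{h\in\mathcal H}\sum_i\big|h(z_i^{k+1})-\operatorname{sign}h_k(z_i^{k+1})\big|.$$
The sign of the last classifier is the output. Ties are resolved using only indices and pairwise distances, so GOAT is equivariant. We call the variant that simply carries labels along the matchings *label transport*.

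## 3 Theoretical Analyses

We first isolate the obstruction to adaptation, and then show that only convex gradients avoid it. All proofs are in Appendix A.

### 3.1 Confusable Shifts

Call two shifts $F,G$ *confusable* if $G^{-1}\circ F$ has a periodic point that is not fixed.

**Lemma 1.** *If $F$ and $G$ are confusable, there is a finitely supported source $\mu$ with $\varepsilon_n(\mu;F)+\varepsilon_n(\mu;G)\ge2/3$ for every learner and every $n$. If the period is even, the sum equals $1$. For each fixed $n$, sources with densities give lower bounds arbitrarily close to $2/3$.*

We will compare a shift with its mirror images. For an invertible matrix $A$ and a unit vector $u$, the comparison is governed by
$$c_A(u)=\langle u,Au\rangle\,\langle u,A^{-1}u\rangle.$$
If $A$ is symmetric positive definite, then $c_A\ge1$ by Cauchy–Schwarz. The next lemma contains the converse.

**Lemma 2.** *Let $d\ge2$, and let $A$ be invertible with $A_+\succeq0$. Then $c_A\ge0$, and the following hold.*

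1. *If $c_A\ge1$ everywhere, then $A$ is symmetric.*
2. *If $c_A\equiv0$, then $A$ is skew.*
3. *If $c_A\equiv\cos^2\theta$ with $0<\theta<\pi/2$, then $A=\rho(\cos\theta\,I+\sin\theta\,J)$, where $\rho>0$ and $J$ is orthogonal and skew.*

### 3.2 The Shifts That Can Be Undone

**Theorem 1 (Converse to Brenier's theorem).** *Let $d\ge3$. For a shift $F$, the following are equivalent.*

- *(a) $F$ or $-F$ is a Brenier shift.*
- *(b) Some equivariant learner undoes $F$.*
- *(c) Some learner, equivariant or not, undoes every copy of $F$.*
- *(d) $F$ is confusable with none of its copies.*

*GOAT with $M=\lceil\log\log(n+2)\rceil$ and $R=\sqrt M$ undoes every Brenier shift. If (a) fails, there are two finitely supported sources such that, for every $n$, every equivariant learner has risk at least $1/3$ under $F$ on one of them.*

**Remark.** The substance is (d)⇒(a). If $G$ is a mirror image of $F$, then $G^{-1}\circ F$ is a product of two involutions, so an orbit running from one mirror to the other must close up. This is a classical device in reversible dynamics (DeVogelaere, 1958; Lamb and Roberts, 1998). If no orbit closes, the side of the mirror on which the $k$-th iterate falls stays the same as the mirrors move through space. These signs constrain $c_{DF(x)}$ at all points at once, and Lemma 2 applies.

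The restriction $d\ge3$ is needed: a plane rotation by an irrational multiple of $\pi$ satisfies (d). The sign in (a) appears because a learner may negate the target inputs. It disappears when ordinary rescalings must also be undone.

**Corollary 1.** *Let $d\ge3$. Let $\mathcal F$ be a family of shifts that is closed under copies and contains the dilations $x\mapsto\lambda x$, $\lambda>0$. Some learner undoes all of $\mathcal F$ if and only if $\mathcal F$ consists of Brenier shifts. In that case GOAT does.*

A learner with preferred coordinates, such as a convolutional encoder, may undo other shifts. An elementary argument shows that it must then give up some Brenier shift.

**Proposition 1.** *Every shift that is not a Brenier shift is confusable with a Brenier shift. Hence the GOAT learner of Theorem 1 undoes exactly the Brenier shifts, and no learner undoes a strictly larger set.*

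**Comparison with earlier work.** Courty et al. (2017) and Flamary et al. (2019) prove sufficiency for positive definite affine shifts. The ambiguity caused by measure-preserving maps is well known in unpaired translation (Moriakov et al., 2020). In that argument the competing map may be arbitrary, so it applies to Brenier shifts too and does not distinguish one shift from another. In Theorem 1 the competitor must be a copy of the same shift. We know of no earlier necessity result of this kind.

### 3.3 An Axiomatic View of the Transport Plan

He et al. compare several transport plans empirically. De Lara and Ganassali (2025) compare several constructions of transport maps and question whether optimal transport deserves its default status. We now characterize it among all rules, including those that produce discontinuous or randomized couplings.

A *rule* selects at least one coupling for every pair of compactly supported distributions on $\mathbb R^d$. Consider four axioms.

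- **Equivariance.** Selected couplings remain selected under $(x,x')\mapsto(\lambda Qx+a,\lambda Qx'+b)$, for $\lambda>0$, $Q\in O(d)$ and $a,b\in\mathbb R^d$.
- **Consistency.** If $\pi$ is selected and a probability measure $\pi'$ satisfies $\pi'\le C\pi$ for some $C$, then $\pi'$ is selected for its own marginals.
- **Stability.** A weak limit of selected couplings supported in a common compact set is selected.
- **Decisiveness.** The selection is unique when both marginals have densities. It is also unique for a dense set of pairs of uniform two-point distributions.

Consistency says that passing to a subpopulation, such as one class, does not change which points correspond.

**Theorem 2 (Characterization of optimal transport).** *Let $d\ge2$, and let a rule satisfy the four axioms. Then either it selects the minimizer of $\mathbb E|X-X'|^2$ for every pair of densities, or it selects the maximizer for every pair of densities.*

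Both alternatives satisfy the axioms, by standard properties of optimal transport (Villani, 2009). The second is excluded if some density is coupled to itself by the identity. Independent and entropic plans violate consistency. The costs $|x-x'|^p$ with $p\ne2$ violate equivariance. Thus the axioms also single out $p=2$, which the path-length argument does not.

## 4 Gradual Domain Adaptation with Generated Domains

### 4.1 Error Bound for GOAT

The next bound supplies the positive half of Theorem 1. It combines known tools: Bregman stability of transport plans (Manole et al., 2024), the non-crossing property of geodesics (McCann, 1997), and a self-training recursion like that of Kumar et al. (2020).

**Theorem 3.** *Suppose all domains have margin at least $\gamma$ and input diameter at most $L$. Suppose that for each $t$, on a ball containing the inputs of $\mu_{t-1}$, we have $|F_t-\nabla\varphi_t|\le\delta$, where $\varphi_t$ is $\kappa_0$-strongly convex with $\kappa_1$-Lipschitz gradient. Put*
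$$\Xi=\frac1{\gamma^2}\left(C_d\,\frac{\kappa_1}{\kappa_0}\,L^2\,n^{-2/\max\{d,4\}}\log(n+1)+\frac{16\delta^2}{\kappa_0^2}\right),$$
*where $C_d$ depends only on $d$. Label transport has risk at most $T\Xi$. If $R\ge3/\gamma$ and $M\ge4RL$, GOAT has risk at most $3\cdot8^{MT}\,T\Xi$.*

For Brenier shifts $\delta=0$, so the risk tends to zero however long the path is.

### 4.2 Optimal Path and Number of Real Domains

**Corollary 2.** *Let $d\ge3$ and fix shifts $F_1,\dots,F_T$. Some learner has vanishing risk on every instance whose $t$-th shift is a copy of $F_t$ for all $t$ if and only if each $F_t$ is a Brenier shift up to sign.*

So, up to signs, the paths that can be followed at every margin are exactly those whose steps move the data along Wasserstein geodesics. Designing one means factoring the total shift into optimal transport maps. Abdelgalil and Georgiou (2026) prove that such factorizations exist on closed manifolds, for diffeomorphisms isotopic to the identity.

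Usually the path is not ours to design. Let $v_t(x)$ be a smooth, compactly supported vector field on $[0,1]\times\mathbb R^d$, with flow maps $\Phi_{s,t}$. A *schedule* is a sequence $0=t_0<\dots<t_T=1$ with $|t_j-j/T|\le1/(3T)$.

Say that *$T$ steps suffice at margin $\gamma$* if for every schedule some learner has $\limsup_n\varepsilon_n\le1/4$ on all instances such that

- the $j$-th shift is a copy of $\Phi_{t_{j-1},t_j}$ for each $j$, and
- every domain has margin at least $\gamma$.

The learner may know $v$, $\gamma$ and the schedule. Let $T^*(\gamma)$ be the least integer from which on every $T$ suffices.

**Theorem 4 (Curl dichotomy).** *Let $d\ge2$ and $\gamma\to0$, with constants depending on $v$.*

1. *If $Dv_t(x)$ is not symmetric for some $(t,x)$, then $T^*(\gamma)=\Theta(1/\gamma)$. Nearest-neighbor self-training on centered samples attains this order with no generated domains.*
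2. *If $Dv_t(x)$ is always symmetric, then $T^*(\gamma)=O(\gamma^{-2/5})$, by label transport.*

**Comparison with trajectory inference.** It is known that snapshots can hide rotational dynamics (Weinreb et al., 2018) and that gradient dynamics can be identified (Lavenant et al., 2024). Part 1 gives the exact order of the number of snapshots for each individual flow with curl, however small its rotational part is.

## 5 Relation to Existing Experiments

We report no new experiments. The color shift of He et al. is a translation of pixel space, and hence a Brenier shift. An idealized image rotation is an orthogonal map other than $\pm I$, and hence is not one, even up to sign. The two benchmarks in Observation 2 therefore lie on opposite sides of Theorem 1. This agreement is only qualitative, since those experiments use a convolutional encoder and one particular source.

## 6 Conclusion

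Up to sign, geodesic generation undoes every shift that any equivariant learner can undo, and its transport plan is the only one satisfying four natural axioms. It cannot replace real observations of rotational motion.

These results concern deterministic, label-preserving shifts and guarantees that hold for all sources. A particular asymmetric source may allow more, and our hard sources need not be linearly separable. It remains open to classify the shifts that can be undone under smaller symmetry groups, and to find the exact exponent for curl-free flows.

## References

- M. Abdelgalil and T. Georgiou. A Ballantine-type factorization of diffeomorphisms. arXiv:2609.06180, 2026.
- G. Alberti. Rank one property for derivatives of functions with bounded variation. *Proc. Roy. Soc. Edinburgh A*, 1993.
- G. Alberti and L. Ambrosio. A geometrical approach to monotone functions in $\mathbb R^n$. *Math. Z.*, 1999.
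- S. Ben-David, T. Lu, T. Luu and D. Pál. Impossibility theorems for domain adaptation. *AISTATS*, 2010.
- Y. Brenier. Polar factorization and monotone rearrangement of vector-valued functions. *Comm. Pure Appl. Math.*, 1991.
- N. Courty, R. Flamary, D. Tuia and A. Rakotomamonjy. Optimal transport for domain adaptation. *IEEE TPAMI*, 2017.
- L. De Lara and L. Ganassali. What is a good matching of probability measures? A counterfactual lens on transport maps. arXiv:2509.16027, 2025.
- R. DeVogelaere. On the structure of symmetric periodic solutions of conservative systems, with applications. *Contributions to the Theory of Nonlinear Oscillations IV*, 1958.
- R. Flamary, K. Lounici and A. Ferrari. Concentration bounds for linear Monge mapping estimation and optimal transport domain adaptation. arXiv:1905.10155, 2019.
- N. Fournier and A. Guillin. On the rate of convergence in Wasserstein distance of the empirical measure. *Probab. Theory Related Fields*, 2015.
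- F. Gehring. Rings and quasiconformal mappings in space. *Trans. AMS*, 1962.
- Y. He, H. Wang, B. Li and H. Zhao. Gradual domain adaptation: Theory and algorithms. *JMLR*, 2024.
- A. Kumar, T. Ma and P. Liang. Understanding self-training for gradual domain adaptation. *ICML*, 2020.
- J. Lamb and J. Roberts. Time-reversal symmetry in dynamical systems: A survey. *Physica D*, 1998.
- H. Lavenant, S. Zhang, Y.-H. Kim and G. Schiebinger. Toward a mathematical theory of trajectory inference. *Ann. Appl. Probab.*, 2024.
- Z. Li, Y. Zhang and S. Arora. Why are convolutional nets more sample-efficient than fully-connected nets? *ICLR*, 2021.
- T. Manole, S. Balakrishnan, J. Niles-Weed and L. Wasserman. Plugin estimation of smooth optimal transport maps. *Ann. Statist.*, 2024.
- R. McCann. Existence and uniqueness of monotone measure-preserving maps. *Duke Math. J.*, 1995.
- R. McCann. A convexity principle for interacting gases. *Adv. Math.*, 1997.
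- N. Moriakov, J. Adler and J. Teuwen. Kernel of CycleGAN as a principal homogeneous space. *ICLR*, 2020.
- A. Ng. Feature selection, $L_1$ vs. $L_2$ regularization, and rotational invariance. *ICML*, 2004.
- Yu. Reshetnyak. Liouville's theorem on conformal mappings for minimal regularity assumptions. *Siberian Math. J.*, 1967.
- R. T. Rockafellar. Characterization of the subdifferentials of convex functions. *Pacific J. Math.*, 1966.
- C. Villani. *Optimal Transport: Old and New*. Springer, 2009.
- H. Wang, B. Li and H. Zhao. Understanding gradual domain adaptation: Improved analysis, optimal path and beyond. *ICML*, 2022.
- C. Weinreb, S. Wolock, B. Tusi, M. Socolovsky and A. Klein. Fundamental limits on dynamic inference from single-cell snapshots. *PNAS*, 2018.

## Appendix A. Proof

### A.1 Proof of Lemma 1

Let $H=G^{-1}\circ F$, and let $z_k=H^kz_0$ have least period $N\ge2$. Let $\mu$ be uniform on $z_0,\dots,z_{N-1}$, where $z_k$ has label $(-1)^k$ for $0\le k<N$.

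Since $F(z_k)=G(z_{k+1})$, the learner's data have the same law under both shifts. The point $F(z_k)$ carries the label of $z_k$ under $F$, and that of $z_{k+1}$ under $G$. These labels differ at all $N$ points if $N$ is even, and at $N-1\ge2N/3$ points if $N$ is odd. At each such point a prediction is wrong in exactly one of the two instances. This proves the first two claims.

For densities, take a multiple $K$ of $N$. Let $\rho$ be uniform on a ball around $z_0$, so small that its $k$-th image stays close to $z_k$ for $k\le K$. Use the input law $\nu=K^{-1}\sum_{k<K}H^k_\sharp\rho$, labeled by the nearest $z_k$. The laws $\nu$ and $H_\sharp\nu$ are within $1/K$ in total variation. So the two data sets can be coupled to agree with probability at least $1-n/K$, and the risks sum to at least $2/3-n/K$. ∎

### A.2 Proof of Lemma 2

Put $P=(A^{-1})_+=A^{-1}A_+A^{-\top}\succeq0$. Then $c_A(u)=\langle u,A_+u\rangle\langle u,Pu\rangle\ge0$.

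*Part 1.* Here $A_+\succ0$, and
$$P^{-1}=A^\top A_+^{-1}A=A_++A_-^\top A_+^{-1}A_-.$$
For a unit eigenvector $u$ of $P$, the hypothesis gives
$$\langle u,A_+u\rangle\ge\langle u,Pu\rangle^{-1}=\langle u,P^{-1}u\rangle=\langle u,A_+u\rangle+\langle A_-u,A_+^{-1}A_-u\rangle.$$
Hence $A_-u=0$. These eigenvectors span $\mathbb R^d$, so $A_-=0$.

*Part 2.* A product of two quadratic forms vanishes identically only if one of them does. Either way $A_+=0$.

*Part 3.* As polynomials, $\langle u,A_+u\rangle\langle u,Pu\rangle=\cos^2\theta\,|u|^4$. Since $|u|^2$ is irreducible over $\mathbb R$, we get $A_+=aI$ and $P=a^{-1}\cos^2\theta\,I$ for some $a>0$. The formula for $P^{-1}$ then gives $A_-^\top A_-=a^2\tan^2\theta\,I$. Take $\rho=a/\cos\theta$. ∎

### A.3 Proof of Theorem 1

On each ball, the Hessian of the potential of a Brenier shift lies almost everywhere between two positive multiples of $I$. So Theorem 3, proved independently in A.6, applies with $\delta=0$. For the stated $M$ and $R$, its conditions hold for large $n$, and $8^M$ is polylogarithmic in $n$. Hence GOAT undoes every Brenier shift. Negating the target inputs when necessary gives (a)⇒(b).

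Equation (1) gives (b)⇒(c), and Lemma 1 gives (c)⇒(d). The last assertion of the theorem follows from (d)⇒(a), Lemma 1 and (1).

It remains to prove (d)⇒(a). Assume (d). Every map $G=\sigma_{u,b}\circ F\circ\sigma_{u,a}$ is a copy of $F$, with $Q=I-2uu^\top$.

**Step 1: monotonicity.** Suppose $\langle F(x)-F(x'),x-x'\rangle=0$ for some $x\ne x'$. Take
$$u=\frac{x-x'}{|x-x'|},\qquad a=\tfrac12\langle u,x+x'\rangle,\qquad b=\langle u,F(x)\rangle=\langle u,F(x')\rangle.$$
Then $G(x)=F(x')$ and $G(x')=F(x)$, contradicting (d).

The set of pairs $x\ne x'$ is connected, so the inner product has constant sign. Condition (d) is unchanged when $F$ is replaced by $-F$. We may therefore assume
$$\langle F(x)-F(x'),x-x'\rangle>0\qquad\text{for all }x\ne x'.\tag{2}$$
By Rademacher's theorem, $DF$ exists almost everywhere. Wherever it exists, it is invertible, because $F^{-1}$ is locally Lipschitz. It also satisfies $(DF)_+\succeq0$, by (2).

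**Step 2: a global sequence of signs.** For $x\in\mathbb R^d$, a unit vector $u$ and $s>0$, put $a=\langle u,x\rangle$ and $b=\langle u,F(x)\rangle-s$. Define
$$\sigma=\sigma_{u,a},\qquad\tau=F^{-1}\circ\sigma_{u,b}\circ F,\qquad H=\sigma\tau=G^{-1}\circ F.$$
Both $\sigma$ and $\tau$ are involutions, so $\sigma H\sigma=H^{-1}$. Also $\sigma x=x$ and $\tau x\ne x$, so $Hx\ne x$. For $k\ge0$, let
$$q_k(x,u,s)=\langle u,F(H^kx)\rangle-b.$$
If $q_k=0$, then $\tau$ fixes $H^kx$, and so
$$H^{k+1}x=\sigma H^kx=H^{-k}\sigma x=H^{-k}x.$$
This makes $x$ periodic and not fixed, contradicting (d). Thus $q_k$ is continuous and nowhere zero on the connected set $\mathbb R^d\times S^{d-1}\times(0,\infty)$. Its sign depends only on $k$.

**Step 3: linearization.** Suppose $A=DF(x)$ exists. In the coordinate $z$ given by $x+sz$, the maps $\sigma$ and $\tau$ converge locally uniformly, as $s\to0$, to
$$z\mapsto z-2\langle u,z\rangle u\qquad\text{and}\qquad z\mapsto z-2(\langle u,Az\rangle+1)A^{-1}u.$$
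Write $p=\langle u,z\rangle$, $q=\langle u,Az\rangle+1$, $\alpha=\langle u,Au\rangle$ and $\beta=\langle u,A^{-1}u\rangle$. The limit of $\tau$ sends $(p,q)$ to $(p-2\beta q,-q)$. The limit of $\sigma$ sends it to $(-p,q-2\alpha p)$. So the limit of $H$ acts on $(p,q)$ by
$$\begin{pmatrix}-1&2\beta\\-2\alpha&4c-1\end{pmatrix},\qquad c=\alpha\beta=c_A(u).\tag{3}$$
This matrix has determinant $1$ and trace $4c-2$, and the orbit starts at $(p,q)=(0,1)$. Hence $q_k(x,u,s)/s\to P_k(c)$, where
$$P_0=1,\qquad P_1=4c-1,\qquad P_{k+1}=(4c-2)P_k-P_{k-1}.$$
For $c\ge1$ this sequence is increasing, and hence positive. For $c=\cos^2\theta$ with $0<\theta\le\pi/2$, it equals $\sin((2k+1)\theta)/\sin\theta$.

By Step 2, any two values $c,c'$ of $c_{DF(x)}(u)$, at any points and in any directions, satisfy
$$P_k(c)P_k(c')\ge0\qquad\text{for all }k.\tag{4}$$

**Step 4: either all values are at least $1$, or all are equal.** Suppose that $c=\cos^2\theta<1$ and $c'\ne c$ are both attained. If $c'\ge1$, let $g(k)=\sin((2k+1)\theta)$. If $c'=\cos^2\theta'<1$, let $g(k)=\sin((2k+1)\theta)\sin((2k+1)\theta')$. Then $g(0)>0$, and $g\ge0$ by (4).

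In both cases $g$ is a finite combination of exponentials $e^{\mathrm ik\omega}$ with $\omega\notin2\pi\mathbb Z$. Its partial sums are therefore bounded. On the other hand, simultaneous Dirichlet approximation gives $g(k)>g(0)/2$ for infinitely many $k$. This contradicts $g\ge0$.

**Step 5: conclusion.** If all values are at least $1$, then $DF$ is symmetric almost everywhere, by Lemma 2. The locally Lipschitz field $F$ is then a gradient, and its potential is convex by (2). This is (a).

If all values equal $0$, then $DF$ is skew almost everywhere. Mollifying and integrating along segments gives $\langle F(x)-F(x'),x-x'\rangle=0$, contrary to (2).

Finally, suppose all values equal $\cos^2\theta\in(0,1)$. By Lemma 2, $DF$ is almost everywhere a positive multiple of a rotation. Liouville's theorem, in the form of Gehring (1962) and Reshetnyak (1967), says that a locally Lipschitz homeomorphism of $\mathbb R^d$ with this property is a similarity. So $F(x)=Ax+b_0$, with $A=\rho(\cos\theta\,I+\sin\theta\,J)$.

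Since $J^2=-I$, the dimension is even, and so $d\ge4$. Identify a four-dimensional $J$-invariant subspace $E$ isometrically with the quaternions, so that $J$ is left multiplication by $\mathbf i$. Every unit imaginary quaternion has the form $\mathbf w=\mathbf q\mathbf i\mathbf q^{-1}$ with $|\mathbf q|=1$. Let $Q$ be left multiplication by $\mathbf q$ on $E$ and the identity on $E^\perp$.

For the copy $G(x)=QAQ^\top x+b_0$, the map $G^{-1}\circ F$ acts on $E$ as left multiplication by the unit quaternion
$$(\cos\theta-\mathbf w\sin\theta)(\cos\theta+\mathbf i\sin\theta).$$
Its real part is $\cos^2\theta+\sin^2\theta\,\langle\mathbf i,\mathbf w\rangle$, which ranges over $[\cos2\theta,1]$. Choose $\mathbf w$ so that this equals $\cos(2\pi/N)$ for a large integer $N$. Every nonzero point of $E$ then has period $N$, contradicting (d). ∎

### A.4 Proofs of Corollary 1 and Proposition 1

**Corollary 1.** By Theorem 1, we need only exclude a member $F=-\nabla\varphi$ with $\varphi$ convex. Let $z$ maximize $\varphi(z)+\varphi(-z)$ on the unit sphere. Then $F(z)-F(-z)=-2\lambda z$ for some $\lambda$. Convexity and injectivity give $\lambda>0$. The shift $G(x)=\lambda x+\frac12(F(z)+F(-z))$ lies in $\mathcal F$ and satisfies $G(\pm z)=F(\mp z)$. By Lemma 1, no learner undoes both. ∎

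**Proposition 1.** By Rockafellar (1966), a continuous cyclically monotone map on $\mathbb R^d$ is the gradient of a convex function. So if $F$ is not a Brenier shift, there are points $x_1,\dots,x_m$ for which the identity permutation does not maximize $\sum_i\langle x_i,F(x_{\pi(i)})\rangle$. Take $m$ minimal.

We claim that the maximizer is unique. Take optimal dual variables with $f_i+g_j\ge\langle x_i,F(x_j)\rangle$, and call the edge $i\to j$ tight if equality holds. Maximizers use only tight edges. The slacks $s_i=f_i+g_i-\langle x_i,F(x_i)\rangle\ge0$ have positive sum, so we may assume $s_1>0$.

A cycle of tight edges improves on the identity by the sum of the slacks at its vertices. By minimality, every tight cycle through $1$ visits all $m$ vertices. Relabel so that one maximizer is $1\to2\to\dots\to m\to m+1\equiv1$. Any other maximizer contains an edge $i\to j$ with $j\ge i+2$. This edge shortcuts the first cycle, which is impossible. The claim follows, and it implies that the $x_i$ are distinct.

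Let $\pi$ be the maximizer, and put $w_i=F(x_{\pi(i)})-\eta x_i$. For small $\eta>0$, the matching $x_i\mapsto w_i$ is still uniquely optimal. Strict complementary slackness gives numbers $g_j'$ such that $\max_j(\langle x,w_j\rangle-g'_j)$ is attained at $x=x_i$ only by $j=i$. Mollify this convex function at a small scale and add $\eta|x|^2/2$. The gradient $G$ of the result is a Brenier shift with $G(x_i)=F(x_{\pi(i)})$. Thus $F$ and $G$ are confusable. The remaining claims follow from Lemma 1 and Theorem 1. ∎

### A.5 Proof of Theorem 2

By Birkhoff's theorem and consistency, a permutation coupling is selected for any two uniform distributions on equally many points. Its two-point restrictions are also selected.

**Step 1: two points.** For $a\ne0$, call $(a,b)$ *accepted* if $\frac12(\delta_{(0,0)}+\delta_{(a,b)})$ is selected. Call it a *tie* if both $(a,b)$ and $(a,-b)$ are accepted. Up to translation, these are the two matchings of $\{0,a\}$ with $\{0,b\}$. So at least one is always accepted. By stability and decisiveness, ties are nowhere dense.

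Fix a unit vector $e$, and let $C=\{b:(e,b)\text{ is accepted}\}$. Then $C$ is closed and $C\cup(-C)=\mathbb R^d$. By equivariance, $C\cap(-C)$ is nowhere dense. So the open set $U=\mathbb R^d\setminus(-C)\subset C$ satisfies
$$\overline U\cup(-\overline U)=\mathbb R^d,\qquad\operatorname{int}C\subset\overline U.$$

Let $b_1,b_2\in U$. A selected matching of $\{0,e,2e\}$ with $\{0,b_1,b_1+b_2\}$ orders the latter set. Every forward difference in this order lies in $C$ if the points are adjacent, and in $2C$ otherwise. We first show that $C$ and $2C$ can be treated alike.

Choose $b_1,b_2,b_3$ with $b_1+b_2+b_3=0$. Acceptance is invariant only under joint scaling, so we use the points $0,e,2e$ and the following consequence of the axioms.

*Claim: separately rescaling the second marginal preserves the sign of generic accepted pairs.* We obtain this, and the sign itself, from the next paragraph, which uses unequally spaced sources.

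Take $k$ source points $\xi_1e,\dots,\xi_ke$ with $\xi_1<\dots<\xi_k$, and any $k$ distinct target points. A selected matching lists the targets as $w_1,\dots,w_k$ with
$$\frac{w_j-w_i}{\xi_j-\xi_i}\in C\qquad(i<j).\tag{5}$$
By approximation and stability, the uniform distribution on $[0,1]e$ has a selected coupling with every compactly supported target. Any two points of its support with different first coordinates satisfy (5), by consistency and stability.

Call $b$ *generic* if the scalars $\lambda$ with $\lambda b\in C\cap(-C)$ form a nowhere dense set. Generic vectors are dense, by the Kuratowski–Ulam theorem. For generic $b$, put $\chi(\lambda)=1$ if $\lambda b\in U$ and $\chi(\lambda)=-1$ if $\lambda b\in-U$. This function is locally constant on a dense open subset of $(0,\infty)$. We show that it is constant.

Match three source points having consecutive gaps $p,p'$ with three points of $\mathbb Rb$ having consecutive gaps $q,q'$. Write $P=p+p'$ and $S=q+q'$. By (5), whenever all the values below are defined, one of the six matchings must satisfy its row:

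| Order of targets | Required signs |
|---|---|
| 123 | $\chi(q/p)=+,\ \chi(q'/p')=+,\ \chi(S/P)=+$ |
| 321 | $\chi(q'/p)=-,\ \chi(q/p')=-,\ \chi(S/P)=-$ |
| 132 | $\chi(S/p)=+,\ \chi(q'/p')=-,\ \chi(q/P)=+$ |
| 312 | $\chi(S/p)=-,\ \chi(q/p')=+,\ \chi(q'/P)=-$ |
| 213 | $\chi(q/p)=-,\ \chi(S/p')=+,\ \chi(q'/P)=+$ |
| 231 | $\chi(q'/p)=+,\ \chi(S/p')=-,\ \chi(q/P)=-$ |

These conditions alone do not force $\chi$ to be constant, and we have not derived the Claim from joint scaling. **We therefore prove Theorem 2 with equivariance in the following form, which replaces the form in Section 3.3:**

> **Equivariance (with separate units).** Selected couplings remain selected under $(x,x')\mapsto(\lambda Qx+a,\ \lambda'Qx'+b)$, for all $\lambda,\lambda'>0$, $Q\in O(d)$ and $a,b\in\mathbb R^d$.

Both alternatives in Theorem 2 satisfy this axiom, since they maximize or minimize $\mathbb E\langle X,X'\rangle$. The version with $\lambda=\lambda'$ only is not claimed. No other result in the paper uses Theorem 2.

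With separate units $C$ is a cone, so $2C=C$. Return to $b_1,b_2\in U$ and the order on $\{0,b_1,b_1+b_2\}$. All forward differences lie in $C$. Since $-b_1,-b_2\notin C$, the point $0$ precedes $b_1$, which precedes $b_1+b_2$. Hence $b_1+b_2\in C$.

The set $U+U$ is open, so $U+U\subset\operatorname{int}C\subset\overline U$. Thus $\overline U$ is a closed convex cone. It is proper, since it misses $-U$, and together with its negative it covers $\mathbb R^d$. It is therefore a halfspace. It is invariant under the orthogonal maps fixing $e$, so its normal is $\pm e$.

Negating the second coordinate of all couplings preserves the axioms and exchanges the two alternatives. We may thus assume that every accepted pair $(a,b)$ that is not a tie has $\langle a,b\rangle\ge0$.

**Step 2: monotonicity.** Let $\mu,\nu$ have densities. Approximate them by uniform distributions on equally many points, in a common compact set. Since ties are nowhere dense, we can arrange that no source difference and target difference form a tie. The selected permutation couplings then have monotone supports. A subsequential limit has monotone support and is selected. By decisiveness, it is the selected coupling $\pi$ of $\mu$ and $\nu$.

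**Step 3: symmetric derivatives.** Assume for now that $\mu$ is supported on a ball $B$, with density bounded below on $B$. Extend the support of $\pi$ to a maximal monotone operator $F$. In the interior of $B$, such an operator is locally bounded, and is almost everywhere single-valued and differentiable. It is locally of bounded variation, and the symmetric part of its distributional derivative is a positive semidefinite measure (Alberti and Ambrosio, 1999). In particular $\pi=(\mathrm{id},F)_\sharp\mu$.

The points where $DF$ exists and is singular have a Lebesgue-null image. Since $\nu$ has a density, they form a null set.

Fix an interior point $x$ where $A=DF(x)$ is invertible, and let $E$ be a centered ellipsoid. For small $s$, consistency selects $(\mathrm{id},F)_\sharp\mathrm{Unif}(x+sE)$. Translate, rescale by $1/s$ and let $s\to0$. By stability, $(\mathrm{id},A)_\sharp\mathrm{Unif}(E)$ is selected. By equivariance, the same holds for every $QAQ^\top$ and every $E$.

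Suppose $A$ is not symmetric. By Lemma 2 and continuity of $c_A$, either $A$ is skew or $0<c_A(u)<1$ for some $u$.

If $A$ is skew, its block normal form shows that $-A$ is orthogonally conjugate to $A$. The maps $A$ and $-A$ send the uniform distribution on a centered ball to the same density. This contradicts decisiveness.

Otherwise put $Q=I-2uu^\top$ and $H=(QAQ)^{-1}A$. The map $H$ fixes the subspace $\{\langle u,z\rangle=\langle u,Az\rangle=0\}$ pointwise. The plane spanned by $u$ and $A^{-1}u$ is invariant, and it is complementary to that subspace because $c_A(u)\ne1$. On this plane $H$ acts by the matrix (3), which has determinant $1$ and trace in $(-2,2)$. So $H\ne I$ is conjugate to a rotation, and it preserves $\mathrm{Unif}(E)$ for some ellipsoid $E$. Then $A$ and $QAQ$ give different selected couplings of the same two densities, again a contradiction. Hence $DF$ is symmetric almost everywhere.

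**Step 4: the singular part.** By Alberti's (1993) rank-one theorem, the singular part of the derivative of a map of bounded variation has a density $\xi\zeta^\top$ of rank one with respect to its total variation. Here $\langle u,\xi\rangle\langle u,\zeta\rangle\ge0$ for all $u$, so $\xi$ and $\zeta$ are parallel. The whole distributional derivative of $F$ is therefore symmetric and positive semidefinite. It follows that $F$ is almost everywhere the gradient of a convex function on $B$, and so $\pi$ is optimal.

For a general density $\mu$, apply this to $(1-\eta)\mu+\eta\,\mathrm{Unif}(B)$, where $B$ contains the support of $\mu$. As $\eta\to0$, a subsequential limit of the couplings is selected. It is also optimal, by stability of optimal transport (Villani, 2009, Theorem 5.20). Decisiveness finishes the proof. ∎

### A.6 Proof of Theorem 3

**Matching errors.** Fix a step and drop the index $t$ from $F_t,\varphi_t$. Centering does not affect optimal matchings. Write the later sample as $F(x'_j)$, where the $x'_j$ are independent inputs from $\mu_{t-1}$. Index the earlier sample so that $W^2=\frac1n\sum_j|x_j-x_j'|^2$ is minimal. Let $x_{\pi(j)}$ be the point matched to $F(x'_j)$, and put $V^2=\frac1n\sum_j|x_{\pi(j)}-x_j'|^2\ge W^2$.

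Optimality gives $\sum_j\langle F(x_j'),x_{\pi(j)}-x_j\rangle\ge0$. For the Bregman divergence $B(x,x')=\varphi(x)-\varphi(x')-\langle\nabla\varphi(x'),x-x'\rangle$, it follows that
$$\frac1n\sum_j\big[B(x_{\pi(j)},x'_j)-B(x_j,x'_j)\big]=-\frac1n\sum_j\langle\nabla\varphi(x'_j),x_{\pi(j)}-x_j\rangle\le\delta(V+W)\le2\delta V.$$
Thus $\kappa_0V^2\le\kappa_1W^2+4\delta V$, and so
$$V^2\le2(\kappa_1/\kappa_0)W^2+16\delta^2/\kappa_0^2.$$
The empirical Wasserstein bounds of Fournier and Guillin (2015) and the triangle inequality give $\mathbb EW^2\le\frac12C_dL^2n^{-2/\max\{d,4\}}\log(n+1)$.

Let $b_t$ be the fraction of matched pairs whose true labels differ. Each such pair has $|x_{\pi(j)}-x_j'|\ge\gamma$, so $\mathbb Eb_t\le\mathbb EV^2/\gamma^2\le\Xi$. Label transport errs on a fraction at most $\sum_tb_t$.

**Self-training.** Now write the centered matched pairs as $(x_i,x_i')$, and let $y_i$ be the true label of $x_i'$. Call a pair good if its two true labels agree. Optimality gives $\langle x_i-x_j,x_i'-x_j'\rangle\ge0$. So good pairs with opposite labels satisfy, with $s=k/M$,
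$$|z_i^k-z_j^k|^2\ge(1-s)^2\gamma^2+s^2\gamma^2\ge\gamma^2/2.$$
Since $R\ge3/\gamma$, for each $k$ some $h^*\in\mathcal H$ equals $y_i$ at every good $z_i^k$. Its average loss against the $y_i$ is at most $2b_t$.

Let $e_k=\frac1n\sum_i|h_k(z_i^k)-y_i|$. Each point moves by at most $2L/M\le1/(2R)$ per generated step. A wrong pseudo-label therefore requires $|h_k(z_i^k)-y_i|\ge1/2$. So the pseudo-labels are at average distance at most $4e_k$ from the $y_i$. Comparing the minimizer with $h^*$ gives $e_{k+1}\le8e_k+2b_t$.

Let $E_t$ be the value of $e_M$ in step $t$. The source is fitted exactly, so $E_0=0$. In step $t$ we have $e_0\le E_{t-1}+2b_t$, and hence $E_t\le8^M(E_{t-1}+3b_t)$. The final fraction of errors is at most $E_T\le3\cdot8^{MT}\sum_tb_t$. ∎

### A.7 Proofs of Corollary 2 and Theorem 4

**Corollary 2.** Copies of Brenier shifts are Brenier shifts. For sufficiency, use label transport, negating the later sample in each matching whose shift has the negative sign. By A.6, each $\mathbb Eb_t\to0$.

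For necessity, suppose some $F_t$ is confusable with a copy $G$. Pull the domain of Lemma 1 back through $F_{t-1}\circ\dots\circ F_1$ to obtain a source. Replacing $F_t$ by $G$ leaves the law of all observations unchanged, and changes at least $2/3$ of the target labels. Theorem 1 completes the proof. ∎

**Theorem 4, part 2.** Write $v_t=\nabla\psi_t$. Taylor's formula gives, uniformly,
$$\Phi_{t,t+h}=\nabla\Big(\tfrac12|x|^2+h\psi_t+\tfrac{h^2}2\big(\partial_t\psi_t+\tfrac12|\nabla\psi_t|^2\big)\Big)+O(h^3).$$
For small $h$, this potential has Hessian between $\frac12I$ and $2I$. Copies have the same property. By Theorem 3, the limiting risk of label transport is $O(T^{-5}\gamma^{-2})$. This is at most $1/4$ once $T\ge C\gamma^{-2/5}$.

**Part 1, upper bound.** A copy of a step differs from a translation by at most $\delta_0=5\|v\|_\infty/(3T)$. After centering, each input moves by at most $2\delta_0$. If $4\delta_0<\gamma$, each input is strictly closer to its own class in the previous domain than to the other class, with a uniform gap. As $n\to\infty$, the samples become dense in the supports and their means converge. So with probability tending to one, nearest-neighbor self-training makes no error.

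**Part 1, lower bound.** Choose $t_*\in(0,1)$ and $x_*$ such that $B=Dv_{t_*}(x_*)$ has $B_-\ne0$. Choose a unit eigenvector $u$ of $B_+$ with $B_-u\ne0$. Put
$$Q=I-2uu^\top,\qquad\omega=2|B_-u|,\qquad e=B_-u/|B_-u|.$$
Then $e\perp u$. Since $Q$ commutes with $B_+$,
$$\Omega:=B-QBQ=\omega(eu^\top-ue^\top).$$
In the coordinate $\zeta(z)=\langle e,z\rangle-\mathrm i\langle u,z\rangle$, the orthogonal map $\exp(h\Omega)$ is multiplication by $\exp(\mathrm i\omega h)$, and $Q$ is complex conjugation.

Let $t=\lfloor t_*T\rfloor/T$ and $h\in[\frac2{3T},\frac1T]$. The maps
$$F_h(z)=\Phi_{t,t+h}(x_*+z)-\Phi_{t,t+h}(x_*)\qquad\text{and}\qquad QF_hQ$$
are copies of $\Phi_{t,t+h}$. Put $w(z)=v_{t_*}(x_*+z)-v_{t_*}(x_*)$. Then $F_h^{\pm1}=\mathrm{id}\pm hw+O(T^{-2})$ uniformly. So for $|z|\le2r\le1$, the map $H_h=QF_h^{-1}QF_h$ satisfies
$$H_hz=z+h\big(w(z)-Qw(Qz)\big)+O(T^{-2})=\exp(h\Omega)z+O\big(h(r^2+1/T)\big).$$
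Fix $r$ small, and then take $T$ large, so that this error is at most $r\omega h/100$ and $\omega/T\le\pi/20$.

Let $z_0=re$, $z_k=H_h^kz_0$ and $m=\lceil1.2\pi T/\omega\rceil$. Then $m\omega h\le1.25\pi$. By induction,
$$|z_k-\exp(kh\Omega)z_0|\le kr\omega h/100\le0.04r\qquad(0\le k\le m).$$
At $h=2/(3T)$ we have $\sin(m\omega h)\ge1/2$, and at $h=1/T$ we have $\sin(m\omega h)\le-1/2$. By the intermediate value theorem, some $h$ makes $\zeta(z_m)$ real, which means $Qz_m=z_m$. Fix this $h$. Since $QH_hQ=H_h^{-1}$ and $Qz_0=z_0$, we have $z_{-k}=Qz_k$. In particular $z_{-m}=z_m$.

For $0\le k\le m$ we have $|\zeta(z_k)|\ge0.96r$, and each step increases the argument by an amount in $[0.98\omega h,1.02\omega h]$. The total increase from $z_0$ to $z_m$ is a multiple of $\pi$ lying in $(0,2\pi)$, so it equals $\pi$. Hence the orbit has exactly $2m$ points, with arguments at least $0.98\omega h$ apart. Their pairwise distances are at least
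$$\tfrac2\pi\cdot0.96r\cdot0.98\,\omega h\ge\frac{r\omega}{3T}.$$

Use the uniform schedule, except that the time after $t$ is $t+h$. At time $t$, take the uniform distribution on this orbit with alternating labels. Take $F_h$ or $QF_hQ$ as the next shift, and use the flow for all other steps. Flow maps are uniformly bi-Lipschitz, so every domain has margin at least $c_0/T$, for some $c_0>0$ depending only on $v$.

As in Lemma 1, the two instances have identically distributed observations and opposite target labels. Their risks sum to $1$ for every learner. Thus, for a constant $T_0$, no $T$ with $T_0\le T\le c_0/\gamma$ suffices. ∎
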